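# The Leading Term of the Minimax Regret in Dynamic Pricing under a General Parametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller quotes prices to $T$ customers whose purchase probability belongs to a known parametric family. Broder and Rusmevichientong showed that the optimal regret has order $\sqrt T$ for the hardest regular families, and at most $\log T$ for well-separated ones. We determine the leading term of the minimax regret $R^*(T)$, family by family. For every real-analytic family with purchase probabilities strictly between zero and one, $R^*(T)/\sqrt T$ converges. The limit is the supremum of the values of certain Gaussian games tangent to the family. When the revenue curves have nondegenerate peaks and the optimal price is not constant, we also treat the case of a zero limit: either $R^*(T)=\Theta(\log T)$, or $R^*(T)=(\kappa+o(1))T^\alpha$ for a rational $\alpha\in(0,1/2]$ and a positive constant $\kappa$ of the same form. We compute $\kappa$ in closed form for families realizing every rational $\alpha\in(0,1/2)$.

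## 1. Introduction

A firm that launches a product often knows the shape of demand better than it knows the numbers. It may trust a logit model, say, while having little idea of the price sensitivity. Each posted price then earns revenue and also reveals something about the demand curve. The *regret* measures what the firm loses by having to learn.

Broder and Rusmevichientong (2012), henceforth BR, proved the basic results on this problem. Under regularity conditions, regret $\mathcal O(\sqrt T)$ is attainable. One family, whose curves all cross at an "uninformative" price, forces regret at least $\sqrt T/48^3$. For well-separated one-parameter families, regret $\mathcal O(\log T)$ is attainable, and again one family forces that order.

A seller who holds a particular family is left with two questions. What is the order of the regret for that family? Does the regret have a leading coefficient, and what determines it?

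We approach both questions by magnifying the family until the remaining uncertainty is just hard to resolve. At that scale, purchase decisions behave like Gaussian observations. We show that the magnified problems converge, and that the hardest of them determines the leading coefficient.

### 1.1 The Model

A *problem class* $(\mathcal P,\mathcal Z,d)$ consists of a price interval $\mathcal P=[p_{min},p_{max}]$ with $0\le p_{min}<p_{max}$, a compact convex set $\mathcal Z\subset\mathbb R^n$, and demand curves $d(\cdot\,;z)$ that are non-increasing in price. Under the parameter $z$, a customer who is offered $p$ buys with probability $d(p;z)$, independently of the past. Write
$$r(p;z)=p\,d(p;z),\qquad v(z)=\max_{p\in\mathcal P}r(p;z),\qquad \Delta(p;z)=v(z)-r(p;z).$$

A policy $\psi$ chooses the price $P_t$ from earlier purchase decisions. It may depend on $T$ and may randomize. For $S\subset\mathcal Z$, define
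$$\mathrm{Regret}(z,T,\psi)=\sum_{t=1}^T\mathbb E_z\,\Delta(P_t;z),\qquad R^*(T;S)=\inf_\psi\sup_{z\in S}\mathrm{Regret}(z,T,\psi),$$
and let $R^*(T)=R^*(T;\mathcal Z)$.

We write $\|h\|=\max_{\mathcal P}|h|$ and $\rho(y,z)=\|d(\cdot\,;y)-d(\cdot\,;z)\|$. Positive constants $c,C$ may change from line to line. They never depend on $T$ or on the true parameter.

### 1.2 Literature Review

Square-root regret in pricing goes back to Kleinberg and Leighton (2003). Parametric models are studied by BR, den Boer and Zwart (2014), and Keskin and Zeevi (2014), and uninformative prices by Harrison et al. (2012). These papers concern orders of growth. For general structured bandits, the decision-estimation coefficient bounds the minimax regret on both sides, with gaps involving logarithms and an estimation complexity (Foster et al., 2023; Chen et al., 2024).

Two lines of work on constants are closest to ours. Gradina (2026) finds the sharp local $\sqrt T$ constant in a scalar Gaussian model where only injected probes are informative, and shows that explore-then-commit attains it. Wang et al. (2024) study a related surrogate objective. In our model the best-guess prices are informative too, and Section 5.2 shows that this changes the constant.

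The second line studies Gaussian limits of bandits with finitely many arms at the scale $\sqrt T$ (Bather, 1983; Fan and Glynn, 2021; Kuang and Wager, 2024; Adusumilli, 2025). We treat a continuum of prices, a global worst case over a possibly singular family, and scales below $\sqrt T$. We know of no earlier proof that $R^*(T)/\sqrt T$ converges, even for BR's lower-bound family.

Several of our tools are borrowed:

- Localization by a pilot estimate and passage to a Gaussian experiment are ideas of Le Cam (1986).
- Smoothing a value function to compare control problems is due to Krylov (2000).
- The two-point modulus in Section 4 follows Donoho and Liu (1991), and its lower bound adapts BR's argument.
- Lemma 2.3 combines a Bernstein inequality of the kind studied by Roytwarf and Yomdin (1997) with the barycentric spanners of Awerbuch and Kleinberg (2008).

### 1.3 Contributions and Organization

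Section 3 proves that $R^*(T)/\sqrt T$ converges for every analytic class and identifies the limit (Theorem 3.3). We need no identifiability, no Fisher information bound, and no uniqueness or continuity of the optimal price.

Section 4 treats classes with nondegenerate peaks. One inequality, linking optimal prices to optimal revenues, determines an exponent $\alpha$. If $\alpha>0$, we obtain the leading term $\kappa_\alpha T^\alpha$. If $\alpha=0$, the regret is $\Theta(\log T)$ (Theorem 4.1). The second statement replaces well-separation by a necessary and sufficient condition.

Section 5 evaluates $\kappa_\alpha$ in closed form for a range of classes and bounds it for BR's class. It also shows that Theorem 4.1 fails without the assumption on the peaks.

## 2. Assumptions and Examples

The first assumption is in force throughout. The second is used only in Sections 4 and 5.

**Assumption A** (Analytic Demand). The set $\mathcal Z$ is subanalytic, for example a box, polytope or ball. The function $d$ is real-analytic on a neighborhood of $\mathcal P\times\mathcal Z$, and $0<d<1$ on $\mathcal P\times\mathcal Z$.

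**Assumption B** (Quadratic Peaks). Each $r(\cdot\,;z)$ has a unique maximizer $p^*(z)$, at which $r'=0$ and $r''<0$. The function $p^*$ is not constant.

Under Assumption B, the implicit function theorem makes $p^*$ and $v$ analytic, and compactness gives
$$c\,(p-p^*(z))^2\le\Delta(p;z)\le C\,(p-p^*(z))^2. \tag{1}$$

**Example 2.1** (Standard Families). BR's logit, linear and exponential examples satisfy both assumptions, as do their two lower-bound classes.

**Example 2.2** (Prescribed Revenue Curves). Let $\mathcal P=[1,2]$, let $\mathcal Z$ be a box, and let $F(p;z)$ be any polynomial. Put $r=\frac12+\epsilon_0F$. For small $\epsilon_0>0$, the demand $d=r/p$ is decreasing in $p$ and satisfies Assumption A. Thus ties and flat peaks are allowed in Section 3.

Call a set or function *definable* if it is globally subanalytic. We use three standard facts (Hironaka, 1973; van den Dries, 1986; van den Dries and Miller, 1996).

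- **(S1)** Semialgebraic sets are definable, and so are restrictions of analytic functions to compact subanalytic sets. So is anything described from finitely many definable objects by arithmetic, inequalities, logical connectives and quantifiers over the reals.
- **(S2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A positive definable function on $[1,\infty)$ is asymptotic to $cT^a$ for some $c>0$ and rational $a$.
- **(S3)** If $x$ lies in the closure of a definable set $X$, there is an analytic curve $w$ on $(-1,1)$ with $w(0)=x$ and $w(t)\in X$ for $t>0$.

We also use three statistical inequalities.

- One purchase decision at price $p$ has KL divergence at most $C(d(p;y)-d(p;z))^2$ between the parameters $y$ and $z$.
- Any event $E$ satisfies $Q_0(E)+Q_1(E^c)\ge\frac12e^{-\mathrm{KL}(Q_0;Q_1)}$ (Tsybakov, 2009, Theorem 2.2).
- Suppose a scalar $\theta$ has a smooth compactly supported prior with Fisher information $I_0$, and the data have prior-averaged Fisher information $I$. Then any estimator of a smooth $\phi(\theta)$ has Bayes squared error at least $(\mathbb E\phi')^2/(I_0+I)$. This is van Trees' inequality (Gill and Levit, 1995).

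The next lemma takes the place of BR's statistical assumption. It is proved in Appendix A.

**Lemma 2.3** (A Few Prices Suffice). *Let $\mathcal H$ consist of the functions $d(\cdot\,;y)-d(\cdot\,;z)$ and $\Delta(\cdot\,;y)-\Delta(\cdot\,;z)$ for $y,z\in\mathcal Z$. There are $m$ and $C$, depending only on the class, such that:*

*(a) $\|h'\|\le C\|h\|$ for all $h\in\mathcal H$.*

*(b) For every continuous $w:\mathcal P\to(0,\infty)$, there are prices $p_1,\dots,p_m$ with $\|h/w\|\le C\max_i|h(p_i)|/w(p_i)$ for all $h\in\mathcal H$.*

## 3. The General Case

Fix a rational $\alpha\in(0,1/2]$. The main result of this section uses $\alpha=1/2$, and Section 4 uses the other values. We first describe the limiting problems.

**Definition 3.1** (Gaussian Games). A *game* $G$ has arms $a$, states $\theta$, a signal $\mu(a,\theta)\in\mathbb R$, a loss rate $\ell(a,\theta)\ge0$, and a clock rate $\tau(a)\in[0,1]$. It is *$K$-bounded* if some arm $a_0$ has $\tau(a_0)=1$ and, for all arms and states,
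$$\mu^2\le K,\qquad 1/K\le\ell+\tau\le K.$$

In each step, a player who does not know $\theta$ picks an arm and a duration $u\in(0,1]$. She observes a $N(u\mu,u)$ variable, makes an unobserved payment $u\ell$, and advances a clock by $u\tau$. Play ends when the clock reaches 1. Strategies may randomize, must end almost surely, and must have bounded total duration. The *value* $\mathrm{val}(G)$ is the infimum over strategies of the worst-case expected payment.

An arm with $\tau=0$ represents an experiment that costs revenue but uses a negligible share of the customers.

The pricing problem has the same structure. Put $u_z(p)=T^{-\alpha}\Delta(p;z)+1/T$. Given a reference parameter $y$, take prices as arms and parameters as states, and set
$$\mu(p,z)=\frac{d(p;z)-d(p;y)}{\sqrt{u_y(p)\,d(p;y)(1-d(p;y))}},\qquad \ell(p,z)=\frac{\Delta(p;z)}{T^\alpha u_y(p)},\qquad \tau(p)=\frac1{T\,u_y(p)}. \tag{2}$$

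We regard one customer served at price $p$ as a step of duration $u_y(p)$. The payment is then $T^{-\alpha}\Delta(p;z)$, and the clock advances by $1/T$. We call this the *rescaled pricing problem*. Its observations are Bernoulli, and its value on a state set $S$ is $T^{-\alpha}R^*(T;S)$. Its durations tend to zero uniformly as $T\to\infty$.

Any optimal price for $y$ serves as $a_0$, and $\ell+\tau=u_z/u_y$. Define
$$K_T(y,z)=\max_{p\in\mathcal P}\max\Big\{\mu(p,z)^2,\ \frac{u_z(p)}{u_y(p)},\ \frac{u_y(p)}{u_z(p)}\Big\},\qquad B_K(T,y)=\{z\in\mathcal Z:K_T(y,z)\le K\}.$$
The rescaled problem is $K$-bounded on the state set $B_K(T,y)$.

We identify a game with $k$ states with its set of vectors $(\mu,\ell,\tau)\in\mathbb R^{2k+1}$. Let $\Gamma_T(y;z_1,\dots,z_k)$ be the set obtained from (2) as $p$ ranges over $\mathcal P$.

**Definition 3.2** (Tangent Games). A *tangent game of order $\alpha$* is a Hausdorff limit of sets $\Gamma_{T_j}(y^j;z^j_1,\dots,z^j_k)$, where $T_j\to\infty$, $k$ is fixed, and $\sup_{i,j}K_{T_j}(y^j,z_i^j)<\infty$. Let
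$$\kappa_\alpha=\sup\{\mathrm{val}(G):G\text{ is a tangent game of order }\alpha\}.$$

Section 5 computes tangent games by Taylor expansion. We can now state the main result.

**Theorem 3.3** (Leading Term in the General Case). *Every problem class satisfying Assumption A has $\kappa_{1/2}<\infty$ and*
$$\lim_{T\to\infty}\frac{R^*(T)}{\sqrt T}=\kappa_{1/2}.$$

Both halves of the proof use the following lemma, which is proved in Appendix B.

**Lemma 3.4** (Close Arms Give Close Values). *Given $K$, $k$ and $\epsilon>0$, there are $\delta>0$ and $T_0$ with the following property. Let $G$ be a $K$-bounded game with $k$ states, let $T\ge T_0$, and let $z_1,\dots,z_k\in B_K(T,y)$. If $\Gamma_T(y;z_1,\dots,z_k)$ is within Hausdorff distance $\delta$ of $G$, then*
$$\big|T^{-\alpha}R^*(T;\{z_1,\dots,z_k\})-\mathrm{val}(G)\big|\le\epsilon.$$

### 3.1 A Lower Bound for the General Case

**Theorem 3.5** (General Lower Bound). $\liminf_{T\to\infty}T^{-\alpha}R^*(T)\ge\kappa_\alpha$.

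By definition, a tangent game appears along some sequence of horizons. Analyticity forces it to appear at every large horizon, and this is what prevents $T^{-\alpha}R^*(T)$ from oscillating.

*Proof.* Let $G$ be a tangent game with $k$ states, obtained with $K_{T_j}(y^j,z^j_i)\le K$. Then $G$ is $K$-bounded. Fix $\epsilon>0$, take $\delta$ from Lemma 3.4, and choose a finite set $F$ within Hausdorff distance $\delta/3$ of $G$.

Let $\mathcal T$ be the set of real $T\ge1$ for which some $y$ and some $z_1,\dots,z_k\in B_K(T,y)$ put $\Gamma_T(y;z_1,\dots,z_k)$ within distance $\delta/2$ of $F$. Since $\alpha$ is rational and $F$ is finite, $\mathcal T$ is definable by (S1). It is unbounded, so by (S2) it contains a half-line. Lemma 3.4 then gives $R^*(T)\ge(\mathrm{val}(G)-\epsilon)T^\alpha$ for all large $T$. ∎

### 3.2 A General Matching Upper Bound

We say that the class has *pilots of order $\alpha$* if, for every real $T\ge2$, some procedure serves finitely many customers and returns an estimate $\hat y\in\mathcal Z$ such that, under every $z$,
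$$\text{its expected regret is at most }CT^\alpha\qquad\text{and}\qquad\mathbb E_z\,K_T(\hat y,z)^6\le C.$$

**Theorem 3.6** (General Upper Bound). *If the class has pilots of order $\alpha$, then $\kappa_\alpha<\infty$ and $\limsup_{T\to\infty}T^{-\alpha}R^*(T)\le\kappa_\alpha$.*

The policy spends a small fraction of its regret on a pilot, and then plays nearly optimally for a neighborhood of the estimate. It needs a safeguard in case the true parameter lies outside that neighborhood.

To *cap* a strategy at $B\ge1$ is to follow it until its total duration exceeds $B$, and then to finish with the arm $a_0$. When all durations are at most 1, a capped strategy has total duration at most $B+2\le3B$.

In a $K$-bounded game the value is at most $K$, and total duration is at most $K(\text{payment}+2)$. Finishing with $a_0$ costs at most $K$. So in any state where a strategy has expected payment at most $K+1$, Markov's inequality shows that
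$$\text{capping at $B$ adds at most }K^2(K+3)/B\le4K^3/B\text{ to the expected payment.} \tag{3}$$

> **Policy LOCALIZE**$(T,\epsilon,K)$
>
> **Inputs:** A horizon $T$, a fraction $\epsilon\in(0,1)$, and a radius $K\ge1$.
>
> **Description:**
> - Pilot phase: run the pilot for horizon $\epsilon T$, and obtain $\hat y$.
> - Local phase: take a $(1/K)$-optimal strategy for the rescaled pricing problem on $B_K(T,\hat y)$, cap it at $K^4$, and follow it.

The analysis uses three lemmas.

**Lemma 3.7** (Close States Give Close Values). *Consider a $K$-bounded Gaussian game, or a $K$-bounded rescaled pricing problem with durations at most 1. Suppose each state $\theta$ has a partner in a subset $\Theta'$ whose signal and loss rate differ from those of $\theta$ by at most $\epsilon\le1$ at every arm. Then restricting the states to $\Theta'$ lowers the value by at most $CK^3\epsilon^{1/3}$.*

*Proof.* Take an $\epsilon$-optimal strategy for $\Theta'$ and cap it at $B=\epsilon^{-1/3}$. By (3), this costs at most $4K^3\epsilon^{1/3}$ on $\Theta'$.

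By the chain rule, the laws of the history under $\theta$ and under its partner have KL divergence at most $CB\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $C\epsilon\sqrt B$. On each history the two payments are at most $3KB$ and differ by at most $3B\epsilon$. The expected payments therefore differ by at most $3\epsilon^{2/3}+CK\epsilon^{1/2}$. ∎

**Lemma 3.8** (Local Upper Bound). *For each $K\ge1$, the quantity $\Lambda_K(T)=T^{-\alpha}\sup_yR^*(T;B_K(T,y))$ satisfies $\limsup_{T\to\infty}\Lambda_K(T)\le\kappa_\alpha$.*

*Proof.* Apply Lemma 2.3(b) with $w=\sqrt{u_y}$ and with $w=T^\alpha u_y$. This gives $2m$ prices such that the uniform distance between the pairs $(\mu,\ell)$ of any two states is at most $C$ times their distance at those prices. On $B_K(T,y)$, the values at those prices lie in $[-K,K]$. Hence $B_K(T,y)$ has a subset $\Theta'$ as in Lemma 3.7 with $k=k(K,\epsilon)$ points, allowing repetitions, where $k$ does not depend on $T$ or $y$.

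Take $T_j\to\infty$ and $y^j$ along which the upper limit is attained. The sets $\Gamma_{T_j}$ of the corresponding $k$ points are compact and lie in a fixed cube. A subsequence therefore converges in Hausdorff distance to a tangent game $G$. By Lemmas 3.4 and 3.7, the upper limit is at most $\mathrm{val}(G)+CK^3\epsilon^{1/3}\le\kappa_\alpha+CK^3\epsilon^{1/3}$. Let $\epsilon\to0$. ∎

**Lemma 3.9** (A Pilot for Every Class). *Under Assumption A, the class has pilots of order $1/2$.*

Lemma 3.9 is proved in Appendix C.

*Proof of Theorem 3.6.* Running the pilot for horizon $T$ and then offering an optimal price for $\hat y$ has regret at most $(C+\mathbb E_zK_T(\hat y,z))T^\alpha$. So $\kappa_\alpha<\infty$ by Theorem 3.5.

Now consider LOCALIZE for large $T$. We bound its regret by charging it for the whole pilot and for $T$ further customers. Replacing $\epsilon T$ by $T$ multiplies each $u_z(p)$ by a factor in $[\epsilon,1]$. Thus $\hat K=K_T(\hat y,z)$ is at most $K_{\epsilon T}(\hat y,z)/\epsilon$, and $\mathbb E_z\hat K^6\le C\epsilon^{-6}$.

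Condition on the pilot. If $\hat K\le K$, the local phase has expected payment at most $\Lambda_K(T)+5/K$, by (3). If $\hat K>K$, its loss rate is at most $\hat K$ and its duration is at most $3K^4$, so it pays at most $3\hat K^6/K$. Hence
$$T^{-\alpha}R^*(T)\le C\epsilon^\alpha+\Lambda_K(T)+\frac{5+C\epsilon^{-6}}{K}.$$
Let $T\to\infty$ and apply Lemma 3.8. Then let $K\to\infty$, and finally $\epsilon\to0$. ∎

Theorem 3.3 follows from Theorems 3.5 and 3.6 and Lemma 3.9.

## 4. The Quadratic-Peak Case

When $\kappa_{1/2}=0$, Theorem 3.3 says only that the regret is $o(\sqrt T)$. Under Assumption B we can find the correct scale.

A seller who prices near the optimum learns the optimal revenue $v(z)$ at no extra cost. Other features of the demand curve must be paid for. What matters, then, is how well the optimal revenue determines the optimal price. For $\beta\in(0,1/2]$, consider the condition that, for some $C$,
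$$|p^*(y)-p^*(z)|\le C\big(|v(y)-v(z)|+\rho(y,z)^{1/\beta}\big)^{1-\beta}\quad\text{for all }y,z\in\mathcal Z. \tag{$H_\beta$}$$
For $\beta=0$, the condition is that, for some $C$,
$$|p^*(y)-p^*(z)|\le C\,|v(y)-v(z)|\quad\text{whenever }\rho(y,z)\le1/C. \tag{$H_0$}$$

**Theorem 4.1** (Leading Term under Quadratic Peaks). *Under Assumptions A and B, there is a least $\alpha\in[0,1/2]$ for which $(H_\alpha)$ holds, and it is rational.*

*(a) If $\alpha>0$, then $0<\kappa_\alpha<\infty$ and $R^*(T)=(\kappa_\alpha+o(1))\,T^\alpha$.*

*(b) If $\alpha=0$, then $R^*(T)=\Theta(\log T)$.*

Case (b) reaches beyond well-separated families. For instance, take $F=z_1-z_2(p-1-z_1)^2$ on $\mathcal Z=[0,1]\times[1,2]$ in Example 2.2. This family has two parameters and intersecting demand curves, yet it satisfies $(H_0)$.

### 4.1 A Lower Bound

For a pair $y,z$, write $\delta=|p^*(y)-p^*(z)|$, $\eta=|v(y)-v(z)|$, $\rho=\rho(y,z)$, and $h=d(\cdot\,;y)-d(\cdot\,;z)$.

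The sum $\Delta(p^*(z);y)+\Delta(p^*(y);z)$ equals the increment of $p\,h(p)$ between the two optimal prices. By (1) and Lemma 2.3(a), this gives $c\delta^2\le C\rho\delta$. Also,
$$p^*(y)\,h(p^*(y))=v(y)-v(z)+\Delta(p^*(y);z),$$
and $p^*\ge v\ge c$. Using Lemma 2.3(a) again to move from $p^*(y)$ to $p$, we obtain
$$\delta\le C\rho,\qquad h(p)^2\le C\big(\eta^2+\rho^2\delta^2+\rho^2\Delta(p;y)\big). \tag{4}$$

For real $T\ge1$, define the modulus
$$M(T)=\sup_{y,z}\frac{\delta^2}{1/T+\eta^2+\rho^2\delta^2}.$$

**Lemma 4.2** (Two Lower Bounds). *For all $T\ge2$, $R^*(T)\ge c\max\{M(T),\log T\}$.*

*Proof.* Fix a policy and a pair $y,z$, and let $M_0$ be the ratio in the definition of $M(T)$. Set
$$t=\max\big\{1,\lfloor(1/T+\eta^2+\rho^2\delta^2)^{-1}\rfloor\big\}\le T.$$
Then $M_0\le2t\delta^2$ and $\rho^2M_0\le1$.

If $\mathrm{Regret}(y,t,\psi)\ge M_0$, there is nothing to prove for this pair. Otherwise, by (4) and the chain rule, the first $t$ decisions have KL divergence at most $C(1+\rho^2M_0)\le2C$ between $y$ and $z$. Apply the testing inequality to the event $\{|P_s-p^*(y)|\ge\delta/2\}$ for each $s\le t$. By (1), the two regrets sum to at least $ct\delta^2\ge cM_0/2$.

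For the second bound, choose a segment of $\mathcal Z$ along which the derivative of $p^*$ is bounded away from zero, and put a smooth prior of finite Fisher information on it. Each customer supplies Fisher information at most $C$. Van Trees' inequality gives $\mathbb E(P_t-p^*)^2\ge c/t$. Now use (1) and sum over $t$. ∎

**Lemma 4.3** (From the Modulus to the Inequality). *If $\beta\in[0,1/2]$ and $M(t)\le Bt^\beta$ for all $t\ge1$, then $(H_\beta)$ holds.*

*Proof.* Suppose $t\ge1$, $t\eta^2\le1$ and $2Bt^\beta\rho^2\le1$. Then $\delta^2\le2Bt^{\beta-1}+\delta^2/2$, so $\delta^2\le4Bt^{\beta-1}$. Taking $t$ as large as these constraints allow gives $(H_\beta)$. When $\beta=0$, we do this only for pairs with $2B\rho^2\le1$. If no $t\ge1$ is allowed, the right side of $(H_\beta)$ is bounded away from zero, and the inequality holds for large $C$. ∎

### 4.2 A Matching Upper Bound

Suppose $(H_\beta)$ holds with $\beta<1/2$. The following policy experiments once, and afterwards uses only its own average revenue. That average underestimates $v(z)$ by the current regret per customer. Because $2(1-\beta)>1$, this bias contracts from one cycle to the next.

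Let $p_1,\dots,p_m$ be the prices given by Lemma 2.3(b) for $w=1$. When $\beta=0$, all terms with exponent $1/\beta$ are omitted.

> **Policy TRACK**$(T,\beta)$
>
> **Inputs:** A horizon $T$, a small constant $b_0$, and a large constant $b_1$.
>
> **Description:**
> - Exploration: offer each $p_i$ to $n_0=\lceil T^\beta+b_1\log T\rceil$ customers, and record the purchase frequency $\bar Y_i$. Let $\hat y_0$ minimize $\max_i|d(p_i;y)-\bar Y_i|$ over $\mathcal Z$.
> - Cycles $j=0,\dots,J=\lceil\log_2T\rceil$: offer $p^*(\hat y_j)$ to $2^j$ customers, and record the average revenue $\bar V_j$. Let $\hat y_{j+1}$ minimize $|v(y)-\bar V_j|+\rho(y,\hat y_0)^{1/\beta}$ subject to $\rho(y,\hat y_0)\le b_0$.
> - Return $\hat y_{J+1}$.

**Lemma 4.4** (Tracking the Optimal Revenue). *Suppose $(H_\beta)$ holds with $0\le\beta<1/2$. For suitable $b_0$ and $b_1$, TRACK serves at least $T$ customers and has regret at most $C(T^\beta+\log T)$. If $\beta>0$, it is a pilot of order $\beta$.*

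The proof is in Appendix D.

*Proof of Theorem 4.1.* The modulus $M$ is definable and non-decreasing. It is positive because $p^*$ is not constant. Since $\rho\ge c\delta$ by (4), we also have $M(T)\le C\sqrt T$. By (S2), there is a rational $\alpha\in[0,1/2]$ with $cT^\alpha\le M(T)\le CT^\alpha$ for all $T\ge1$.

Lemma 4.3 gives $(H_\alpha)$. If $(H_\beta)$ held for some $\beta<\alpha$, Lemma 4.4 would contradict Lemma 4.2. So $\alpha$ is the least exponent.

If $\alpha=0$, Lemmas 4.2 and 4.4 give (b). If $\alpha>0$, pilots of order $\alpha$ exist by Lemma 4.4 or Lemma 3.9. Theorems 3.5 and 3.6 then give $T^{-\alpha}R^*(T)\to\kappa_\alpha<\infty$, and Lemma 4.2 shows that the limit is positive. ∎

## 5. Worked Examples

### 5.1 First Example: Closed Forms Below $\sqrt T$

Let $\mathcal Z$ be an interval. Since $v'(z)=p^*(z)\,\partial_zd(p^*(z);z)$, an optimal price carries no Fisher information exactly where $v'$ vanishes.

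**Theorem 5.1** (An Explicit Leading Term). *Let Assumptions A and B hold, and suppose $|y-z|\le C\rho(y,z)$. Suppose $v'$ vanishes only at $z_0$, and that as $z\to z_0$,*
$$|(p^*)'(z)|\sim c_p|z-z_0|^a,\qquad|v'(z)|\sim c_v|z-z_0|^b,$$
*with $c_p,c_v>0$ and integers $a\ge1$, $b\ge a+2$. Let $I(p)$ be the Fisher information of one purchase decision at price $p$ under $z_0$. Put $p_0=p^*(z_0)$ and*
$$\omega=-\tfrac12r''(p_0;z_0),\qquad\sigma^2=v(z_0)(p_0-v(z_0)),\qquad\gamma=\sup_{p\ne p_0}\frac{I(p)}{\Delta(p;z_0)}.$$
*Then $\alpha=(b-a)/(2b-a)$, and*
$$\lim_{T\to\infty}\frac{R^*(T)}{T^\alpha}=\frac{(\omega c_p^2)^{1-\alpha}}{\gamma^\alpha}\Big(\frac{\sigma^2}{c_v^2}\Big)^{1-2\alpha}\max_{x>0}\ \frac{x^{1-2\alpha}}{(1+x)^{1-\alpha}}\Big[1+\Big(1+\frac1x\Big)\log(1+x)\Big].$$

*Proof.* Set $\alpha=(b-a)/(2b-a)$. The constant $\gamma$ is finite because $\partial_zd(p_0;z_0)=0$. It is positive because $|y-z|\le C\rho$.

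*Step 1: $(H_\alpha)$ holds.* For a pair $y,z$, let $e=|y-z|$ and $s=\max\{|y-z_0|,|z-z_0|\}$. Then $\delta\le Cs^ae$. If $e\ge s/2$, then
$$\delta\le Ce^{a+1}\le C\rho^{b/(b-a)}=C\rho^{(1-\alpha)/\alpha}.$$
Otherwise $\eta\ge cs^be$, so $\delta\le C\eta^{a/b}(\rho^{1/\alpha})^{\alpha(b-a)/b}$, and these two exponents sum to $1-\alpha$. By Lemma 4.4 and Theorems 3.5 and 3.6, it remains to compute $\kappa_\alpha$.

*Step 2: the tangent games.* Put $\varepsilon=T^{-1/(4b-2a)}$. Then
$$T^{-\alpha/2}=\varepsilon^{b-a},\qquad T^{(\alpha-1)/2}=\varepsilon^b,\qquad T^{-1/2}=\varepsilon^{2b-a}.$$
A bound on $K_T(y,z)$ implies $|z-y|=\mathcal O(\varepsilon^{b-a})=o(\varepsilon)$, $\delta=\mathcal O(\varepsilon^b)$, and $\eta=\mathcal O(\varepsilon^{2b-a})$. Pass to a subsequence along which $|y-z_0|/\varepsilon\to s\in[0,\infty]$ and, for each state, $(z-y)/\varepsilon^{b-a}\to\theta$.

If $s=0$, then $\delta=o(\varepsilon^b)$. If $s=\infty$, Cauchy's mean value theorem gives $\delta\le C\eta|y-z_0|^{a-b}=o(\varepsilon^b)$. In both cases the arm $p^*(y)$ has zero limiting loss, and the game has value zero.

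Now let $0<s<\infty$. With signs common to all states,
$$\frac{p^*(z)-p^*(y)}{\varepsilon^b}\to\pm c_ps^a\theta,\qquad\sqrt T\,(v(z)-v(y))\to\pm c_vs^b\theta.$$
We have $r(p;z)-r(p;y)=v(z)-v(y)-g(p)$, where $g=\Delta(\cdot\,;z)-\Delta(\cdot\,;y)$. Expanding $g$ at $p^*(y)$ gives
$$|g(p)|\le C\big(\delta^2+\delta|p-p^*(y)|+|z-y|(p-p^*(y))^2\big).$$
Since $\alpha<1/2$, it follows that $g/\sqrt{u_y}\to0$ along any prices tending to $p_0$. The limiting arms are therefore of three kinds.

1. If $(p-p^*(y))/\varepsilon^b\to\pm c_ps^a\chi$ for a real $\chi$, then $\tau>0$. Per unit of clock time, the arm supplies Fisher information $f=c_v^2s^{2b}/\sigma^2$ about $\theta$, and costs $q(\chi-\theta)^2$ with $q=\omega c_p^2s^{2a}$.
2. If the prices tend to $p\ne p_0$, then $\tau=0$, $\ell=1$ and $\mu=\pm\theta\sqrt{I(p)/\Delta(p;z_0)}$. These arms sell information, at a best unit price of $1/\gamma$.
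3. Any other limiting arm has $\tau=\mu=0$ and $\ell=1$.

Every real $\chi$ is available, even when $p_0$ is an endpoint of $\mathcal P$, because $|p^*(y)-p_0|\ge c\,(s\varepsilon)^{a+1}$ and $b>a+1$. Conversely, every $s\in(0,\infty)$ and every finite set of real states arise in this way.

*Step 3: the values.* Buy information $J$ at the start. Then, in short steps, set $\chi$ equal to the current least-squares estimate of $\theta$. As the steps shrink, the expected payment in every state tends to
$$\Phi_s(J)=\frac J\gamma+\int_0^1\frac{q\,dt}{J+ft}=\frac J\gamma+\frac qf\log\Big(1+\frac fJ\Big).$$

For the converse, take a smooth compactly supported prior with small Fisher information $I_0$. Given any strategy, let $J$ be the expected information it buys. The data available when the clock passes $t$ have average Fisher information at most $J+ft$. By van Trees' inequality, the Bayes payment is at least $\Phi_s(J+I_0)-I_0/\gamma$. By Lemma 3.7, finite state sets approximate the value on the support of the prior. Letting $I_0\to0$ gives
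$$\kappa_\alpha=\sup_{s>0}\min_{J>0}\Phi_s(J).$$

The minimizer solves $J(J+f)=\gamma q$. Write $q=Qf^{a/b}$ with $Q=\omega c_p^2(\sigma^2/c_v^2)^{a/b}$, and put $x=f/J$. Then
$$J=\Big(\frac{\gamma Qx^{a/b}}{1+x}\Big)^{1-\alpha},\qquad\Phi_s(J)=\frac J\gamma\Big[1+\Big(1+\frac1x\Big)\log(1+x)\Big].$$
As $s$ ranges over $(0,\infty)$, so does $x$. Since $(1-\alpha)a/b=1-2\alpha$, this is the stated formula. It is positive, so $\alpha$ is the exponent of Theorem 4.1. ∎

Every rational $\alpha\in(0,1/2)$ occurs. Write $\alpha=i/j$ with $i\ge2$, and put $a=j-2i$ and $b=j-i$. In Example 2.2, take $\mathcal Z=[0,1]$ and
$$F=z^{b+1}-(1+z)(p-1-z^{a+1})^2.$$
The coefficient of $p^2$ is affine in $z$ with nonzero slope, so $|y-z|\le C\rho(y,z)$. These classes also satisfy BR's Assumptions 1 and 2, with any three distinct exploration prices.

### 5.2 Second Example: An Uninformative Price

BR's lower-bound class has $\mathcal P=[3/4,5/4]$, $\mathcal Z=[1/3,1]$ and $d(p;z)=\frac12+z(1-p)$.

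**Proposition 5.2.** *For this class, $\lim_{T\to\infty}R^*(T)/\sqrt T$ exists and lies in $\big[(\sqrt3-1)/8,\ \sqrt{15}/8\big)$.*

*Proof.* The limit is $\kappa_{1/2}$ by Theorem 3.3. Here $p^*(z)=\frac12+\frac1{4z}$ and $\Delta(p;z)=z(p-p^*(z))^2$. The derivative $v'$ has one simple zero, at $z=\frac12$.

As in Step 2 above, tangent games with $T^{1/4}|y-\frac12|\to\infty$ have value zero. For the others, substitute $z=\frac12+\theta T^{-1/4}$ and $p=1-\chi T^{-1/4}$, and discard a shift of the signal that is known to the player. The result is the following game, restricted to an arbitrary finite set of real states $\theta$.

- Per unit of clock time, the arm $\chi$ costs $\frac12(\chi-\theta)^2$ and supplies information $4\chi^2$.
- Arms with $\tau=0$ sell information at a best unit price of $1/\gamma$, where
$$\gamma=\max_{p\in\mathcal P}\frac{2}{d(p;\frac12)(1-d(p;\frac12))}=\frac{128}{15}.$$

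For the lower bound, use $\chi^2\le2\theta^2+2(\chi-\theta)^2$ and $\gamma<16$. The information gathered by clock time $t$ is at most $8\theta^2t$ plus 16 times the payment. Take smooth compactly supported priors whose second moment and Fisher information approach $\frac12$ and $2$, the values for $N(0,\frac12)$. Van Trees' inequality and Lemma 3.7 give
$$\kappa_{1/2}\ge\frac12\int_0^1\frac{dt}{2+4t+16\kappa_{1/2}}\ge\frac1{8+32\kappa_{1/2}}.$$
Hence $\kappa_{1/2}\ge(\sqrt3-1)/8$.

For the upper bound, buy information $J$, obtaining $\hat\theta=\theta+W/\sqrt J$ with $W\sim N(0,1)$. Committing to $\hat\theta$ costs $J/\gamma+1/(2J)$. The minimum is $\sqrt{15}/8$, attained at $J=8/\sqrt{15}$.

Keep this $J$, but play $\hat\theta$ only for clock time $16/75$, and then commit to the updated least-squares estimate. The extra information is $Jw$, where $w=(W+\sqrt J\theta)^2/5$. The mean squared error falls from $1/J$ to $\phi(\theta)/J$, where
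$$\phi(\theta)=\mathbb E\,\frac{W^2+w}{(1+w)^2}=1-\mathbb E\,\frac{w(1+w)^3-4w+4/5}{(1+w)^4}.$$
The second form follows from $\mathbb E[W^2g(W)]=\mathbb E[g(W)+g''(W)]$ with $g=(1+w)^{-2}$.

The last numerator is at least $3w^2-3w+4/5>0$, so $\phi<1$. Also, $\phi$ is continuous and tends to zero as $|\theta|\to\infty$. Thus $\sup\phi<1$, and $\kappa_{1/2}<\sqrt{15}/8$. ∎

So at an uninformative price, the leading coefficient is strictly below the one given by the best fixed experiment followed by commitment.

### 5.3 Third Example: Degenerate Peaks

The last class shows that Assumption B cannot be dropped from Theorem 4.1.

**Proposition 5.3.** *In Example 2.2, take $\mathcal Z=[0,1]$ and $F=f(z)+(p-1)g(z)$, where*
$$f=z^2(1-z)(1-2z),\qquad g=z^3(1-z)(1-2z)^3.$$
*Then $R^*(T)=\Theta(T^{1/4}(\log T)^{3/4})$.*

*Proof.* The functions $f$ and $g$ have the same sign, and $g\le Cf^{3/2}$ where they are positive.

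Offer the price 1 until the purchase frequency after $t$ customers exceeds $\frac12+\sqrt{(\log T)/t}$, and then offer the price 2. By Hoeffding's inequality, the following holds with probability at least $1-2/T$. If $f\le0$, the policy never switches. If $f>0$, it offers the price 1 at most $Cf^{-2}\log T$ times. Its regret is therefore at most
$$C+C\sup_{x>0}x^{3/2}\min\{T,x^{-2}\log T\}=\mathcal O\big(T^{1/4}(\log T)^{3/4}\big).$$

For the lower bound, let $x=c_0\sqrt{(\log T)/T}$, $y=\sqrt x$ and $z=1-x$. For large $T$, we have $g(y)\ge cx^{3/2}$, $g(z)\le-cx$ and $\rho(y,z)\le Cx$. If $c_0$ is small, the KL divergence over $T$ periods is at most $(\log T)/16$.

Let $E$ be the event that at least half of the prices are at least $3/2$. If $\Pr_y(E)<\frac12$, the regret under $y$ is at least $cTx^{3/2}$, which has the claimed order. Otherwise, data processing gives $\mathrm{KL}\ge\frac12\log(1/\Pr_z(E))-\log2$, so $\Pr_z(E)\ge T^{-1/8}/4$. The regret under $z$ is then at least $cT^{3/8}$, which is larger. ∎

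## 6. Conclusion

For analytic demand families, the minimax regret divided by $\sqrt T$ always converges, and tangent Gaussian games give the limit. With quadratic peaks, the same description gives the leading term at every polynomial scale, and the only other possibility is logarithmic regret.

Several questions remain open. In the logarithmic case we determine the order but not the constant. For degenerate peaks with $\kappa_{1/2}=0$, we do not determine the leading term. We have no closed form for the constant in Proposition 5.2. Finally, the policy that attains $\kappa_\alpha$ uses the horizon, and we make no claim about its computational cost.

## A. Proof of Lemma 2.3

The set $\mathcal H$ lies in two analytic families, namely $d(p;y)-d(p;z)$ and $s-r(p;y)+r(p;z)$ with $|s|\le p_{max}$. Write either family as $h(p,x)$, with $x$ in a compact definable set $X$. Choose a closed rectangle $\Omega\subset\mathbb C$, symmetric about the real axis and containing $\mathcal P$ in its interior, such that $h$ extends holomorphically near $\Omega\times X$.

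*Step 1: $\max_\Omega|h(\cdot,x)|\le C\|h(\cdot,x)\|$ for all $x$.* Suppose not. Then the definable set
$$\{(x,e)\in X\times(0,1]:\ \|h(\cdot,x)\|<e\,\textstyle\max_\Omega|h(\cdot,x)|\}$$
has a closure point with $e=0$. By (S3), it contains an analytic curve $(x(t),e(t))$ for $t>0$, with $e(0)=0$.

The function $h(p,x(t))$ is holomorphic near $\Omega\times\{0\}$ and is not identically zero. It therefore equals $t^jg(p,t)$ with $g$ holomorphic and $g(\cdot,0)\not\equiv0$. Along the curve, the ratio of the maximum on $\mathcal P$ to the maximum on $\Omega$ tends to $\|g(\cdot,0)\|/\max_\Omega|g(\cdot,0)|>0$. This contradicts $e(t)\to0$.

Cauchy's estimate now gives (a).

*Step 2: there is an $N$ such that each $h(\cdot,x)$ satisfies $c|q|\le|h|\le C|q|$ on $\mathcal P$, for some real polynomial $q$ of degree at most $N$.* We may assume $\|h\|=1$. By Step 1 and Montel's theorem, these normalized functions form a normal family in the interior of $\Omega$, and no limit is identically zero.

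Take closed symmetric rectangles with $\mathcal P\subset\Omega_1\subset\Omega_2\subset\Omega$, each set lying in the interior of the next. By Hurwitz's theorem, the number of zeros of $h$ in $\Omega_1$ is bounded by some $N$. Let $q$ be the monic polynomial with these zeros, counted with multiplicity. It is real by symmetry.

On $\partial\Omega_2$ we have $|q|\ge c$, so $|h/q|\le C$ on $\Omega_2$ by the maximum principle. The quotients $h/q$ have no zeros in $\Omega_1$, and $\|h/q\|\ge1/\|q\|\ge c$. By Hurwitz's theorem, their limits have no zeros on $\mathcal P$. Normality then gives $|h/q|\ge c$ on $\mathcal P$, uniformly.

*Step 3: proof of (b).* Let $m=N+1$. Choose $p_1,\dots,p_m$ to maximize the absolute determinant of the vectors $(1,p_i,\dots,p_i^N)/w(p_i)$. By Cramer's rule, the vector at any price $p$ is a combination of these with coefficients in $[-1,1]$. Hence
$$|q(p)|/w(p)\le\sum_i|q(p_i)|/w(p_i)$$
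for every polynomial of degree at most $N$. Step 2 transfers this bound to $h$. ∎

## B. Proof of Lemma 3.4

Let $G_1$ and $G_2$ be the Gaussian game and the rescaled pricing problem, in either order. We show that $\mathrm{val}(G_1)\le\mathrm{val}(G_2)+\epsilon$.

Take $T_0$ so large that all pricing durations are at most $\delta\le1$. Gaussian durations may also be restricted to at most $\delta$, since a long step can be split into short ones whose observations are added. In this proof, constants may depend on $K$, $k$ and a smoothing width $\nu$, but not on $\delta$.

*Step 1: likelihood ratios.* As a reference law, use zero signal in the Gaussian game and the parameter $y$ in the pricing problem. Below, $\mathbb E$ denotes expectation under the reference law. One step of duration $u$ has likelihood ratios
$$L_i=e^{\sqrt u\mu_i\xi-u\mu_i^2/2}\quad\text{(Gaussian)},\qquad L_i=1+\sqrt u\,\mu_i\xi\quad\text{(pricing)},$$
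where $\xi$ is the standardized observation. In both cases,
$$\mathbb EL_i=1,\qquad\mathbb E(L_i-1)(L_j-1)=u\mu_i\mu_j+\mathcal O(u^2),\qquad\mathbb E|L_i-1|^3=\mathcal O(u^{3/2}). \tag{5}$$

*Step 2: the Bayes value of $G_1$.* For $\pi\in\mathbb R_+^k$, write $|\pi|=\sum_i\pi_i$, and multiply vectors coordinatewise. Let $V(t,\pi)$ be the infimum of $\sum_i\pi_i\mathbb E_i[\text{payment}]$ when the clock must reach $t$. Put $V=0$ for $t\le0$.

The function $V$ is non-decreasing in each argument and homogeneous in $\pi$. Playing $a_0$ shows that $V(t,\pi)\le K(\max\{t,0\}+\delta)|\pi|$. Randomization makes the set of expected payment vectors convex. By separation, some probability vector $\pi^*$ has $V(1,\pi^*)=\mathrm{val}(G_1)$.

Taking one step and then continuing nearly optimally gives, for every step of $G_1$,
$$V(t,\pi)\le u\langle\ell,\pi\rangle+\mathbb E\,V(t-u\tau,\pi L). \tag{6}$$
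For any given accuracy, finitely many continuation strategies suffice, because $V(t-u\tau,\cdot)$ is continuous on the simplex.

*Step 3: smoothing.* Let $\varphi$ be a smooth probability density supported in $[0,\nu]^{k+1}$, where $\nu\le\frac12$. Define
$$\tilde V(t,\pi)=\int V(t+s,\pi e^x)\,\varphi(s,x)\,ds\,dx.$$
Then $\tilde V\ge V$, and $\tilde V(t,\pi)\le2K(\nu+\delta)|\pi|$ for $t\le0$. Averaging (6) shows that $\tilde V$ satisfies (6) with $e^\nu\ell$ in place of $\ell$.

Differentiating under the integral, on $\varphi$, shows that the derivatives of $(t,\lambda)\mapsto\tilde V(t,\pi\lambda)$ up to order three are at most $C|\pi|$ for $t\le1$ and $\lambda\in[\frac12,2]^k$. Outside this cube, $\tilde V(t,\pi\lambda)\le C|\pi|\,\|\lambda-\mathbf 1\|^3$.

Expand $\tilde V(t-u\tau,\pi\lambda)$ to first order in time and second order in $\lambda-\mathbf 1$. For every positive $\lambda$, the remainder is at most
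$$C|\pi|\big(u^2+u\|\lambda-\mathbf 1\|+\|\lambda-\mathbf 1\|^3\big).$$
By (5), any step of either game therefore satisfies
$$\mathbb E\,\tilde V(t-u\tau,\pi L)=\tilde V(t,\pi)+u\,\mathcal L_{\mu,\tau}(t,\pi)+\mathcal O(u^{3/2})|\pi|, \tag{7}$$
where
$$\mathcal L_{\mu,\tau}(t,\pi)=-\tau\,\partial_t\tilde V(t,\pi)+\frac12\sum_{i,j}\mu_i\mu_j\,\partial_{\lambda_i}\partial_{\lambda_j}\tilde V(t,\pi\lambda)\Big|_{\lambda=\mathbf 1}.$$

*Step 4: transfer to $G_2$.* By (7) and the smoothed form of (6), every arm of $G_1$ satisfies
$$e^\nu\langle\ell,\pi\rangle+\mathcal L_{\mu,\tau}(t,\pi)\ge-C\sqrt\delta\,|\pi|.$$
On $K$-bounded arms, the left side is $C|\pi|$-Lipschitz in $(\mu,\ell,\tau)$. So the same inequality holds for every arm of $G_2$, with a larger $C$. Applying (7) again, every step of $G_2$ satisfies
$$\tilde V(t,\pi)\le u\big(e^\nu\langle\ell,\pi\rangle+C\sqrt\delta\,|\pi|\big)+\mathbb E\,\tilde V(t-u\tau,\pi L).$$

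Iterate this along any strategy for $G_2$, starting from $(1,\pi^*)$. Histories still unfinished after $j$ steps contribute at most $C\sum_i\pi_i^*\Pr_i(\text{unfinished after }j\text{ steps})$, which tends to zero. Thus
$$\mathrm{val}(G_1)\le\sum_i\pi_i^*\,\mathbb E_i\big[e^\nu\,\text{payment}+C\sqrt\delta\,\text{duration}\big]+2K(\nu+\delta).$$
Since duration is at most $K(\text{payment}+2)$ and $\mathrm{val}(G_2)\le K$, we obtain
$$\mathrm{val}(G_1)\le\mathrm{val}(G_2)+K(e^\nu-1)+2K(\nu+\delta)+C\sqrt\delta.$$
Choose $\nu$ small, and then $\delta$ small. ∎

## C. Proof of Lemma 3.9

The pilot starts from an arbitrary $\hat y_0$ and runs rounds $j=1,\dots,J=\lceil\log_2\sqrt T\rceil$. In round $j$, put $R=2^j$ and
$$w_j(p)=\frac{\Delta(p;\hat y_{j-1})}R+\frac1{R^2}.$$
Take the prices $p_i$ of Lemma 2.3(b) for the weight $\sqrt{w_j}$. Offer $p_i$ to $n_i=\lceil1/w_j(p_i)\rceil$ customers, and record the purchase frequency $\bar Y_i$. Let $\hat y_j$ minimize $\max_i\sqrt{n_i}\,|d(p_i;y)-\bar Y_i|$ over $\mathcal Z$. The pilot returns $\hat y_J$.

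Let $z$ be the true parameter, and write $\Delta=\Delta(\cdot\,;z)$. Compare $\hat y_j$ with $z$ in the minimization and apply Lemma 2.3(b). Both $|d(\cdot\,;\hat y_j)-d(\cdot\,;z)|$ and $|r(\cdot\,;\hat y_j)-r(\cdot\,;z)|$ are then at most $\sqrt{\zeta_jw_j}$ on $\mathcal P$, where
$$\zeta_j=C\max_in_i(\bar Y_i-d(p_i;z))^2.$$
By Hoeffding's inequality, applied conditionally on earlier rounds, each moment of $\zeta_j$ is bounded uniformly in $j$ and $z$.

Let $e_j$ be the least $e\ge0$ such that $|\Delta(\cdot\,;\hat y_j)-\Delta|\le\Delta/2+e\,2^{-j}$ on $\mathcal P$. Then $e_0\le p_{max}$ and $Rw_j\le2\Delta+(2e_{j-1}+1)/R$. Hence
$$|r(\cdot\,;\hat y_j)-r(\cdot\,;z)|\le\frac{Rw_j}{16}+\frac{4\zeta_j}R\le\frac\Delta8+\frac{g_j}R,\qquad g_j=\frac{2e_{j-1}+1}{16}+4\zeta_j.$$

This bound gives $r(\cdot\,;\hat y_j)\le v(z)+g_j/R$ everywhere. At an optimal price for $z$, it gives $r(\cdot\,;\hat y_j)\ge v(z)-g_j/R$. So $|v(\hat y_j)-v(z)|\le g_j/R$, and
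$$e_j\le2g_j=\tfrac14e_{j-1}+\tfrac18+8\zeta_j.$$
By Minkowski's inequality, each moment of $e_j$ is bounded uniformly.

The definition of $e_{j-1}$ also gives $\Delta\le(2+4e_{j-1})Rw_j$. Round $j$ therefore has regret at most $m\big((2+4e_{j-1})2^j+p_{max}\big)$, and the expected total is $\mathcal O(\sqrt T)$.

Finally, $2^J\ge\sqrt T$. So $w_J\le2(1+e_{J-1})u_z$, and the functions $u_z$ and $u_{\hat y_J}$ are within a factor $2(1+e_J)$ of each other. Thus
$$K_T(\hat y_J,z)\le C(1+\zeta_J)(1+e_{J-1})(1+e_J),$$
which has a bounded sixth moment by Hölder's inequality. ∎

## D. Proof of Lemma 4.4

The cycles contain $2^{J+1}-1\in[T,4T]$ customers. Let $z$ be the true parameter, $\xi=\rho(\hat y_0,z)$, and $E=\{\xi\le b_0\}$. By Lemma 2.3(b), $\xi\le C\max_i|\bar Y_i-d(p_i;z)|$. Hoeffding's inequality gives
$$\Pr\nolimits_z(\xi>x)\le2m\,e^{-cn_0x^2}. \tag{8}$$
Once $b_0$ is fixed, we choose $b_1$ so that $\Pr_z(E^c)\le CT^{-6}$.

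*The recursion.* Put $D_j=\Delta(p^*(\hat y_j);z)$, and write $\bar V_j=v(z)-D_j+N_j$, where $N_j$ is the sampling error. Let
$$X_j=D_j+|N_j|+\xi^{1/\beta}.$$
On $E$, the parameter $z$ is feasible in the minimization that defines $\hat y_{j+1}$, and its objective is at most $X_j$. The triangle inequality gives
$$|v(\hat y_{j+1})-v(z)|+\rho(\hat y_{j+1},z)^{1/\beta}\le CX_j. \tag{9}$$

Also on $E$, every $\hat y_j$ satisfies $\rho(\hat y_j,z)\le2b_0$. So $D_j\le Cb_0^2$, by (1) and (4). For small $b_0$, conditions (1), $(H_\beta)$ and (9) give $D_{j+1}\le CX_j^{2-2\beta}$, with $C$ independent of $b_0$. Since $2-2\beta>1$, we may fix $b_0$ so small that, on $E$,
$$D_{j+1}\le\tfrac14D_j+C\big(|N_j|+\xi^{1/\beta}\big)^{2-2\beta}.$$

By Hoeffding's inequality, (8), and $n_0\ge T^\beta$, the $L^q$ norm of $|N_j|+\xi^{1/\beta}$ is at most $C_q2^{-j/2}$ for every $q\ge1$ and $j\le J$. The numbers $a_j=2^{j(1-\beta)}\|D_j\mathbf 1_E\|_{L^q}$ therefore satisfy $a_{j+1}\le a_j/2+C_q$. Hence
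$$\|D_j\mathbf 1_E\|_{L^q}\le C_q\,2^{-j(1-\beta)}. \tag{10}$$

*The regret.* By (10), the expected regret is at most
$$C\Big(n_0+\sum_{j\le J}2^{j\beta}+T\Pr\nolimits_z(E^c)\Big)\le C(T^\beta+\log T).$$

*The returned estimate.* Let $\beta>0$, and define $u_z$ and $K_T$ with the exponent $\beta$. Put $U=1+\sqrt T\,X_J$. By (10) and $1-\beta\ge\frac12$, each moment of $U\mathbf 1_E$ is bounded.

On $E$, (9) and $(H_\beta)$ show that the pair $\hat y_{J+1},z$ has
$$\eta\le CUT^{-1/2},\qquad\rho\le CU^\beta T^{-\beta/2},\qquad\delta\le CU^{1-\beta}T^{(\beta-1)/2}.$$
By (1), the functions $u_z$ and $u_{\hat y_{J+1}}$ are then within a factor $CU^2$ of each other. By (4), $\mu^2\le CU^2$. Hence $K_T(\hat y_{J+1},z)\le CU^2$ on $E$.

Off $E$, we use the bound $K_T\le CT$, which always holds. Together these give $\mathbb E_zK_T(\hat y_{J+1},z)^6\le C$. ∎
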